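# A short proof that adaptive Fisher-symmetric measurements attain the Gill–Massar bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vargas, Delgado, and Pereira proposed a three-stage protocol that estimates a $d$-dimensional pure state with $7d-3$ measurement outcomes, and gave an asymptotic high-probability bound on the infidelity of its maximum likelihood estimator. We prove this bound, with the same measurements, estimator, and constants, directly from the likelihood equation. One more step of the same expansion bounds the average infidelity by $(d-1)/N$ with a relative correction of order $(d^2/N)^{2/3}$. The high-probability bound holds for every pure state when $d\ge3$. For qubits it can fail, and we repair the protocol without adding outcomes.

## I. Introduction

The Gill–Massar bound (GMB) sets $(d-1)/N$ as the benchmark for the average infidelity of a pure state estimated from $N$ copies [1]. It can be approached by spending a few copies on a rough estimate and adapting the remaining measurements to it [1,2]. A natural final measurement is a Fisher-symmetric measurement (FSM), which is optimal at one fiducial state and needs only $2d-1$ outcomes [3].

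Vargas, Delgado, and Pereira [4] combined one basis, three FSMs, and a maximum likelihood estimator (MLE), and quantified the approach to the GMB. Their derivation imports the asymptotic normality of adaptive MLEs [5], approximates the spectrum of a Fisher matrix for typical states in large dimension, and takes one coefficient from a numerical evaluation.

Here we give a proof that needs none of these steps. We attach to each outcome a vector whose mean and covariance follow from the completeness of the measurement. The likelihood equation then shows that the error of the MLE is, to leading order, the average of these vectors. The only probabilistic tools are textbook facts about independent samples. Complete proofs are in the Supplementary Material (SM), whose first two sections establish the bound of Ref. [4].

## II. Results

### A. Fisher-symmetric measurements

We write $m=d-1$, $n=2d-1$, and $I(\Psi,\Phi)=1-|\langle\Psi|\Phi\rangle|^2$. Norms are Euclidean for vectors and Frobenius for matrices.

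The explicit FSMs $\mathcal E_\pm$ of Refs. [3,4], with fiducial state $|0\rangle$, have elements $|\varphi_\pm^\alpha\rangle\langle\varphi_\pm^\alpha|$, where $\varphi^\alpha_\pm=(|0\rangle\pm v_\alpha)/\sqrt n$. With $r=\sqrt n+1$ and $k=1,\dots,m$,

$$
v_0=e^{i\pi/4}\sum_{j=1}^m|j\rangle,\qquad v_{2k-1}=\frac{v_0}r-\sqrt{\frac n2}\,|k\rangle,\qquad v_{2k}=\frac{v_0}r-i\sqrt{\frac n2}\,|k\rangle. \tag{1}
$$

Substitution gives

$$
\mathrm{Re}\langle v_\alpha|v_\beta\rangle=(n\delta_{\alpha\beta}-1)/2. \tag{2}
$$

The $v_\alpha$ thus form a regular simplex in $|0\rangle^\perp\cong\mathbb R^{n-1}$, with $\|v_\alpha\|^2=m$ and $\sum_\alpha(\mathrm{Re}\langle u|v_\alpha\rangle)^2=n\|u\|^2/2$ for $u\perp|0\rangle$. Since the last identity holds for every phase of $u$,

$$
\sum_\alpha v_\alpha=0,\qquad \frac1n\sum_\alpha v_\alpha v_\alpha^\dagger=\mathbb 1-|0\rangle\langle0|,\qquad \sum_\alpha v_\alpha v_\alpha^{\top}=0. \tag{3}
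$$

### B. Estimation method

The protocol of Ref. [4], which we call *original*, has three stages.

- **(0)** Measure a fixed number $N_0$ of copies, such as $10d$, in a basis. Call the most frequent outcome $|0\rangle$. Since it was observed, we can take $a=\langle0|\Psi\rangle>0$.
- **(1)** Measure each of $\mathcal E_\pm$ on $N_1/2$ copies. Let $\tilde\Psi$ maximize the likelihood of the data so far over pure states.
- **(2)** Choose a unitary with $U|0\rangle=\tilde\Psi$ and measure $U\mathcal E_+U^\dagger$ on the remaining $N_2$ copies. Let $\hat\Psi$ maximize the likelihood of all $N$ outcomes.

In the *padded* protocol, stage (1) also repeats the basis measurement on $N_1/d$ copies. Both protocols have $7d-3$ outcomes. Let $M$ be the number of copies in stage (1), that is, $N_1$ or $(1+1/d)N_1$, and put $t=M/N$. The splitting proposed in Ref. [4] is

$$
N_1^*=(mn/4)^{1/3}N^{2/3},\qquad N_2^*=N-N_1^*, \tag{4}
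$$

where we round $N_1^*$ to a multiple of $2d$.

### C. Attaining the Gill–Massar bound

Put $\epsilon=I(\Psi,\tilde\Psi)$, $\bar\epsilon=\mathbb E\,\epsilon$, and $\bar I=\mathbb E\,I(\Psi,\hat\Psi)$.

**Theorem.** *Consider the original protocol with $d\ge3$ or the padded protocol with $d\ge2$. Fix any pure state $\Psi$ and any possible record of stage (0), and let $N\to\infty$ with $N_1=N_1^*$.*

*(i) For any rule for choosing $U$, the variable $2N\,I(\Psi,\hat\Psi)$ converges in distribution to $\chi^2_{2m}$, and $N\bar I\to m$. For $\delta_1,\delta_2\in(0,1)$, $\ell_j=\log(1/\delta_j)$, and all large $N$, with probability at least $1-\delta_1-\delta_2$,*

$$
I(\Psi,\hat\Psi)\le\frac mN\left\{1+\frac{mn}{2N_1^*}\left[\frac32+\sqrt{\frac{2\ell_1}m}+\frac{\ell_1}m\right]\right\}+\frac{\sqrt{2m\ell_2}+\ell_2}{N_2^*}. \tag{5}
$$

*(ii) If $U$ is uniformly random subject to $U|0\rangle=\tilde\Psi$, then*

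$$
\bar I\le\frac mN\left[1+t^2+\bar\epsilon+o(t^2)\right],\qquad \bar\epsilon=O(1/N_1). \tag{6}
$$

*(iii) Suppose in addition that $a^2\ge1/d$ and, for the original protocol only, that $(1-2a^2)^2\ge1/d$. Then $\bar\epsilon\le(d^2+o(1))/N_1$, and for all large $N$,*

$$
\bar I\le\frac mN\left[1+\left(3+\frac6m\right)\frac{mn}{4N_1^*}\right]. \tag{7}
$$

Equation (5) is the main result of Ref. [4], its Eq. (7), with "$\lesssim$" replaced by "$\le$". Stage (0) has finitely many records, so (i) and (ii) also hold unconditionally.

Parts (ii) and (iii) recover the rate. For $\delta_1\le1/4$, the right side of Eq. (7) lies below the first term of Eq. (5). Its relative correction is of order $(d^2/N)^{2/3}$, which is small for $N\gg d^2$. The extra hypotheses correspond to assumptions made in Ref. [4]: a random $U$ realizes its average over displacement directions, and the conditions on $a$ hold when the largest component of a typical high-dimensional state is selected.

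### D. The likelihood equation

Let $\Pi$ project onto $\Psi^\perp$. Conjugates and transposes refer to a fixed orthonormal basis containing $\Psi$. To an observed outcome $|\varphi\rangle\langle\varphi|$ of a rank-one measurement we attach the vector

$$
\xi=\Pi\varphi/\langle\Psi|\varphi\rangle .
$$

The Born probability cancels the denominator, so completeness gives

$$
\mathbb E\,\xi=\Pi\Psi=0,\qquad \mathbb E\,\xi\xi^\dagger\le\Pi, \tag{8}
$$

with equality if no outcome has probability zero.

A state proportional to $\Psi+h$, with $h\perp\Psi$, has infidelity $\|h\|^2/(1+\|h\|^2)$. Its likelihood is proportional to $(1+\|h\|^2)^{-N}\prod_i|1+\langle h|\xi_i\rangle|^2$. Differentiating the logarithm with respect to $\bar h$, we find that the MLE satisfies

$$
\frac h{1+\|h\|^2}=\frac1N\sum_{i=1}^N\frac{\xi_i}{1+\langle h|\xi_i\rangle}. \tag{9}
$$

The term linear in $\bar h$ on the right involves the average of $\xi\xi^\top$, which nearly vanishes for an adapted FSM by Eq. (3). Hence $h\approx N^{-1}\sum_i\xi_i$, and Eq. (8) produces the value $m/N$.

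## III. Discussion

Both the high-probability bound and the rate follow from expanding Eq. (9). The argument allows outcomes of probability zero, and it derives the coefficient that Ref. [4] found numerically.

As in Ref. [4], the limit is taken at fixed $d$ and $\Psi$, and we do not claim that the remainders are uniform. SM Sec. IV B shows that a variant with $7d-6$ outcomes approaches the GMB for $N\gg d^2$ uniformly in both. The restriction $d\ge3$ on the original protocol is necessary (SM Sec. IV A). We do not treat the application to weakly mixed states.

Several ingredients come from earlier work. The protocol, the identities (S1) and their use to recover $a$, the choice of the tail bound of Ref. [6], and the trade-off in Eq. (6) are from Ref. [4]. Equation (9) is the pure-state form of Hradil's extremal equation [7]. Equation (8) is a form of the Gill–Massar information identity [1]. The related decomposition of the Fisher matrix, and the pairing of its eigenvalues, appear in Refs. [8,9]. Reference [9] also bounds the error of the MLE through the separation of outcome distributions. Together with Ref. [10], it concerns fixed measurements, which come within a constant factor of the GMB. A classical analogue of Eq. (6), with a pilot sample of order $N^{2/3}$, appears in Ref. [11].

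# Supplementary Material

We condition on the record of stage (0). Constants may depend on this record, on $d$, and on $\Psi$, but not on $N$ or $U$. Both $t$ and $M^{-1/2}$ are of order $N^{-1/3}$. We write $X=\tilde O(x_N)$ if $\|X\|\le x_N(\log N)^k$, for some fixed $k$, outside an event of probability $O(N^{-3})$.

We use three standard facts.

- A sum of $L\le N$ independent, centered, uniformly bounded variables is $\tilde O(\sqrt L)$ [12].
- The frequencies $f$ of $L$ draws from a distribution $p$ on at most $n$ points satisfy $\mathbb P[L\,\mathrm{KL}(f\|p)>x]\le(L+1)^ne^{-x}$. Moreover, $\|f-q\|^2\le2\,\mathrm{KL}(f\|q)$ for every distribution $q$ (Pinsker's inequality) [13].
- For $x>0$, $\mathbb P[\chi_k^2\ge k+2\sqrt{kx}+2x]\le e^{-x}$ [6].

## I. Identification with two FSMs

This section shows that the vector $P$ of outcome probabilities of stage (1) determines the state stably. For a unit vector $\Phi=a'|0\rangle+z'$, with $a'\ge0$ and $z'\perp|0\rangle$, we have $nP_\pm^\alpha=|a'\pm\langle v_\alpha|z'\rangle|^2$. By Eq. (3),

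$$
\begin{aligned}
\tfrac12\sum_\alpha(P_+^\alpha-P_-^\alpha)v_\alpha&=a'z'=:\Delta(\Phi),\\
\tfrac n2(P_+^\alpha+P_-^\alpha)-1&=|\langle v_\alpha|z'\rangle|^2-\|z'\|^2=:b_\alpha(z').
\end{aligned} \tag{S1}
$$

### A. Nondegeneracy

For $d\ge3$, no unit vector $u\perp|0\rangle$ has $b(u)=0$. Suppose one does. Then all $y_\alpha=\langle u|v_\alpha\rangle$ have modulus one, and we may take $y_0=1$.

By Eq. (1), $y_{2k}-1/r=i(y_{2k-1}-1/r)$. The points $y_{2k-1}$ and $y_{2k}$ are distinct, lie on the unit circle, and are equidistant from $1/r$, so they are complex conjugates. Their real part $x$ satisfies $x^2+(x-1/r)^2=1$, so their sum is $1/r\pm\sqrt{2-1/r^2}$. From $\sum_\alpha y_\alpha=0$ and $1+m/r=r/2$ we obtain

$$
r^4=4j^2(2r^2-1)\quad\text{for some integer }j.
$$

If $r$ is an integer, this is impossible, because $2r^2-1>1$ is coprime to $r^4$. Otherwise $r^2$ has minimal polynomial $X^2-2(n+1)X+(n-1)^2$. Comparing coefficients gives $n+1=(n-1)^2$, that is, $d=2$.

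### B. Stability

We claim that, for every pure state $\Phi$,

$$
I(\Psi,\Phi)=O(\eta^2),\qquad \eta=\|P(\Phi)-P(\Psi)\|. \tag{S2}
$$

Write $\Psi=a|0\rangle+z$. Equation (S1) gives $a'z'=az+O(\eta)$ and $b(z')=b(z)+O(\eta)$. We also have $a'^2=a^2+O(\eta)$. This is immediate for the padded protocol, where $a'^2$ is an entry of $P$. For the original protocol there are two cases.

- If $z\ne0$, then $a'^2b(z')=b(a'z')=a^2b(z)+O(\eta)$. Hence $(a'^2-a^2)b(z)=O(\eta)$, and $b(z)\ne0$.
- If $z=0$, nondegeneracy and compactness give $1-a'^2=\|z'\|^2=O(\|b(z')\|)=O(\eta)$.

Thus $a'\Phi=a\Psi+O(\eta)$. Since $a>0$ and $I(\Psi,\Phi)=\min_\lambda\|\Psi-\lambda\Phi\|^2$, Eq. (S2) follows.

## II. High-probability bound

This section proves part (i). We first locate the estimates roughly and then use Eq. (9).

### A. Consistency

Each MLE minimizes $K(\Phi)=\sum_jL_j\,\mathrm{KL}(f_j\|p_j(\Phi))$, where $j$ runs over the measurements used and $L_j$ is the corresponding number of copies. At $\Psi$, the term of stage (0) is a finite constant. Every other term is $\tilde O(1)$, by the bound on frequencies applied conditionally on the past.

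Hence $K=\tilde O(1)$ at the MLE as well. All terms are nonnegative, so Pinsker's inequality places the probabilities of both states within $\tilde O(M^{-1/2})$ of the frequencies of stage (1). By Eq. (S2),

$$
\epsilon=\tilde O(t^2),\qquad I(\Psi,\hat\Psi)=\tilde O(t^2). \tag{S3}
$$

### B. Linearization

We discard the event $\epsilon>1/(16d)$, which has probability $O(N^{-3})$. Multiplying $U$ and $\tilde\Psi$ by a common phase, write

$$
\Psi=\sqrt{1-\epsilon}\,\tilde\Psi+y,\qquad y\perp\tilde\Psi,\qquad u_\alpha=Uv_\alpha .
$$

Outcome $\alpha$ of stage (2) has probability $|c_\alpha|^2/n$, where $c_\alpha=\sqrt{1-\epsilon}+\langle u_\alpha|y\rangle$ has modulus at least $1/2$. Its vector is $\xi=u_\alpha+O(\sqrt\epsilon)$. The earlier $\xi_i$ take finitely many fixed values, so all the $\xi_i$ are uniformly bounded.

Let $\mathbb E_2$ denote expectation over stage (2), given the earlier data and $U$. Equations (3) and (8) give

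$$
\mathbb E_2\,\xi\xi^\dagger=\Pi,\qquad B_2:=\mathbb E_2\,\xi\xi^\top=O(\sqrt\epsilon),\qquad \mathbb E_2\,\xi\|\xi\|^2=O(\sqrt\epsilon). \tag{S4}
$$

Therefore

$$
S:=\frac1N\sum_i\xi_i=\tilde O(N^{-1/2}),\qquad \hat B:=\frac1N\sum_i\xi_i\xi_i^\top=\tilde O(t).
$$

Write $\hat\Psi\propto\Psi+h$, where $h=\tilde O(t)$ by Eq. (S3). Expanding the denominators in Eq. (9) yields

$$
h=S-\hat B\bar h+\frac1N\sum_i\xi_i\langle h|\xi_i\rangle^2+O(\|h\|^3). \tag{S5}
$$

It follows that $\|h-S\|\le\tilde O(t)\|h\|$, and so

$$
h=S+\tilde O(tN^{-1/2}),\qquad I(\Psi,\hat\Psi)=\|S\|^2+\tilde O(t/N). \tag{S6}
$$

### C. Limit distribution

Split $S=S_1+S_2$, where $S_1$ collects stages (0) and (1). Then $\sqrt NS_1=\tilde O(\sqrt t)$. For $w\perp\Psi$, Eq. (S4) shows that $\mathrm{Re}\langle w|\xi\rangle$ has variance $\|w\|^2/2+O(\sqrt\epsilon)$ in stage (2). Thus

$$
\mathbb E_2\,e^{i\sqrt N\,\mathrm{Re}\langle w|S_2\rangle}=\left[1-\frac{\|w\|^2+\tilde O(t)}{4N}\right]^{N_2}\longrightarrow e^{-\|w\|^2/4}
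$$

in probability. By bounded convergence, $\sqrt{2N}\,S$ tends to a standard Gaussian vector in $\mathbb R^{2m}$. Equation (S6) then gives the $\chi^2_{2m}$ limit.

By the tail bound of Ref. [6], the probability that

$$
I(\Psi,\hat\Psi)>\frac{m+\sqrt{2m\ell_2}+\ell_2}N
$$

tends to a limit of at most $\delta_2$, so it is eventually below $\delta_1+\delta_2$. This threshold is smaller than the right side of Eq. (5), which proves that bound.

Finally, $I$ and $S$ are bounded, so the exceptional events contribute $O(N^{-3})$ to their expectations. Since $\mathbb E_2\|S\|^2=\|S_1\|^2+mN_2/N^2$, Eq. (S6) gives $N\bar I\to m$. ∎

## III. Average infidelity

This section proves parts (ii) and (iii) by keeping one more order in Eq. (S5). We write $\mathbb E_U$ for the average over $U$.

### A. Mismatch of the adapted FSM

Let $\varphi_\alpha=(\tilde\Psi+u_\alpha)/\sqrt n$ and $\theta_\alpha=\mathrm{Im}\langle u_\alpha|y\rangle$. Then $c_\alpha/\bar c_\alpha=1+2i\theta_\alpha+O(\epsilon)$. Equation (3) gives $\sum_\alpha\varphi_\alpha\varphi_\alpha^\top=\tilde\Psi\tilde\Psi^\top$, and $\|\Pi\tilde\Psi\|^2=\epsilon$. Hence

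$$
B_2=\sum_\alpha\frac{c_\alpha}{\bar c_\alpha}\,\Pi\varphi_\alpha(\Pi\varphi_\alpha)^\top=\frac{2i}n\sum_\alpha\theta_\alpha u_\alpha u_\alpha^\top+O(\epsilon).
$$

The last sum changes sign when all the $u_\alpha$ do, so its average is zero. The vector $U^\dagger y$ is uniform on a sphere of radius $\sqrt\epsilon$ in $\mathbb R^{2m}$, so Eq. (2) gives $\mathbb E_U\theta_\alpha\theta_\beta=\epsilon(n\delta_{\alpha\beta}-1)/(4m)$. The leading term of $B_2$ therefore has mean squared norm

$$
\frac{\epsilon}{mn^2}\left(n\sum_\alpha\|v_\alpha\|^4-\Big\|\sum_\alpha v_\alpha v_\alpha^\top\Big\|^2\right)=m\epsilon .
$$

We conclude that

$$
\mathbb E_UB_2=O(\epsilon),\qquad \mathbb E_U\|B_2\|^2=m\epsilon+O(\epsilon^{3/2}). \tag{S7}
$$

The second relation is the one obtained numerically in Ref. [4].

### B. Second-order expansion

Let $B_1$ be the mean of $\xi\xi^\top$, averaged over the copies of stage (1). By Eq. (8) and the Cauchy–Schwarz inequality, its operator norm is at most one, so $\|B_1\|^2\le m$. Put

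$$
B=tB_1+(1-t)B_2=\tilde O(t),\qquad D=\hat B-B=\tilde O(N^{-1/2}).
$$

For a fixed vector $x$, define $T(x)=\mathbb E_2\,\xi\langle x|\xi\rangle^2$, and set $Q=T(S)-D\bar S=\tilde O(1/N)$. The empirical third moments in Eq. (S5) differ from those defining $T$ by $\tilde O(t)$. Inserting Eq. (S6) therefore gives $h+B\bar h=S+Q+\tilde O(t/N)$, and iteration gives

$$
h=S-B\bar S+B\bar BS+Q+\tilde O(t/N).
$$

Since $B^\top=B$,

$$
I(\Psi,\hat\Psi)=\|S\|^2-2\,\mathrm{Re}\,S^\dagger B\bar S+3\|B\bar S\|^2+2\,\mathrm{Re}\langle S|Q\rangle+\tilde O(N^{-11/6}). \tag{S8}
$$

The remainder is negligible against $t^2/N$, which is of order $N^{-5/3}$. All terms are bounded, so exceptional events are again harmless. We average the terms in turn.

*Leading term.* Equation (8) gives $\mathbb E\|S\|^2\le m/N+O(N^{-2})$, where the error comes from stage (0).

*Terms containing $B$.* By Eq. (S4) and $\|S_1\|^2=\tilde O(t/N)$,

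$$
\begin{aligned}
N\,\mathbb E_2\|B\bar S\|^2&=\|B\|^2+\tilde O(t^3),\\
N\,\mathbb E_2\,S^\dagger B\bar S&=NS_1^\dagger B\bar S_1+\mathrm{tr}(B_2^\dagger B)+\tilde O(t^3).
\end{aligned}
$$

Average over $U$ using Eq. (S7), and then over stage (1) using $N\,\mathbb E\,S_1S_1^\top=tB_1+O(1/N)$. Both lines have mean $t^2\|B_1\|^2+m\bar\epsilon+o(t^2)$. They enter Eq. (S8) with total coefficient $3-2=1$.

*Cubic term.* Each monomial of $\langle S|Q\rangle$ has three factors, taken from $\bar S$ and $D$. Split each factor into a part fixed before stage (2), which is $\tilde O(N^{-2/3})$, and a centered sum over stage (2) divided by $N$. Then apply $\mathbb E_2$.

- Products with zero or three centered sums contribute $\tilde O(N^{-2})$.
- Products with one centered sum contribute zero.
- Products with two centered sums contribute $N_2/N^2$, times a fixed part, times an entry of $\bar B_2$ or of $\mathbb E_2\,\xi\|\xi\|^2$. By Eq. (S4), this is again $\tilde O(N^{-2})$.

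Adding these contributions proves the inequality for $\bar I$ in Eq. (6).

### C. Accuracy of the first estimate

Write $\tilde\Psi\propto\Psi+\tilde h$. Equation (S5), applied to stages (0) and (1) alone, gives

$$
A\tilde h=S_1/t+\tilde O(1/M),\qquad Ax:=x+B_1\bar x,
$$

where $A$ is a real symmetric operator on $\Psi^\perp\cong\mathbb R^{2m}$.

The Fisher matrix $F$ of stage (1), per copy, has quadratic form $4\,\mathbb E(\mathrm{Re}\langle x|\xi\rangle)^2$. Equation (8) implies $F\le2A$. Also $F>0$, since all probabilities would be stationary along a null direction, contrary to Eq. (S2). As $S_1/t$ has mean $O(1/M)$ and covariance $F/(4M)$,

$$
M\bar\epsilon\longrightarrow\tfrac14\mathrm{tr}(A^{-1}FA^{-1})\le\tfrac12\mathrm{tr}A^{-1}\le\mathrm{tr}F^{-1}.
$$

This completes part (ii).

To bound the trace, we compare with a linear estimator. Suppose that $\hat g$ is unbiased for $g(\Phi)$, and that the derivative $J$ of $g$ at $\Psi$ satisfies $\|Jx\|^2\ge\gamma\|x\|^2$. The classical Cramér–Rao inequality, $\mathrm{Cov}\,\hat g\ge JF^{-1}J^\top/M$, gives

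$$
\bar\epsilon\le\gamma^{-1}\,\mathbb E\|\hat g-g(\Psi)\|^2+o(1/M). \tag{S9}
$$

Outcomes of probability zero cause no difficulty here, because their probabilities have zero derivative. By Eq. (S1), the average of the observed vectors $\pm v_\alpha$ is unbiased for $\Delta$, with mean squared error at most $m/N_1$.

*Padded protocol.* Take $g(\Phi)=|\Phi\rangle\langle\Phi|0\rangle=a'^2|0\rangle+\Delta(\Phi)$, and estimate $a'^2$ by its frequency. The mean squared error is at most $(m+da^2)/N_1$. Since $\Pi Jx=ax$, we may take $\gamma=a^2$.

*Original protocol.* Take $g=\Delta$. Along a curve of unit vectors $\Phi=a|0\rangle+z$ with $a$ real, normalization gives $\mathrm{Re}\langle z|\dot z\rangle=-a\dot a$ and $\dot a^2\le(1-a^2)\|\dot\Phi\|^2$. Hence

$$
\|\dot\Delta\|^2=a^2\|\dot\Phi\|^2+(1-4a^2)\dot a^2\ge\min\{a^2,(1-2a^2)^2\}\,\|\dot\Phi\|^2, \tag{S10}
$$

and this minimum serves as $\gamma$.

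Under the hypotheses of (iii), Eq. (S9) gives $\bar\epsilon\le(d^2+o(1))/N_1$ in both cases. By Eq. (4),

$$
t^2+\frac{d^2}{N_1^*}=\left[\Big(1+\frac1d\Big)^2+\frac{4d^2}{mn}+o(1)\right]\frac{mn}{4N_1^*}.
$$

The first two terms in the bracket are strictly below $1+2/m$ and $2+4/m$, respectively. Equation (7) follows. ∎

## IV. Two complements

Neither result in this section is used in the proof of the theorem.

### A. The original protocol for qubits

For $d=2$, the FSM of Eq. (1) lies on the equator defined by its fiducial state, and cannot distinguish a state from its mirror image in that plane. Take $\Psi=\sin\frac\pi8|0\rangle+\cos\frac\pi8|1\rangle$. Its mirror image is $\Psi'=\cos\frac\pi8|0\rangle+\sin\frac\pi8|1\rangle$, and their Bloch vectors are perpendicular.

With probability $p=(\sin\frac\pi8)^{2N_0}$, every outcome of stage (0) is $|0\rangle$. On this event the first MLE lies in the hemisphere of $|0\rangle$. The argument of Sec. II A gives $\Delta(\tilde\Psi)=\Delta(\Psi)+\tilde O(t)$, so $\tilde\Psi$ is within $\tilde O(t)$ of $\Psi'$.

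Choose $U$ so that the probabilities of stage (2) stay bounded away from zero, and let $e$ be the tangent direction at $\Psi$ that points toward $\Psi'$. Mirror symmetry gives $\mathrm{Re}\langle e|\xi\rangle=\tilde O(t)$ in stage (2). Hence $\mathrm{Re}\langle e|S_2\rangle=\tilde O(tN^{-1/2})$, and

$$
\mathrm{Re}\langle e|h+B_2\bar h\rangle=2\,\mathbb E_2\big[\mathrm{Re}\langle e|\xi\rangle\,\mathrm{Re}\langle h|\xi\rangle\big]=\tilde O(t)\|h\|
$$

for every fixed $h$.

If the MLE satisfies $\|h\|\le CN^{-1/2}$, then Eq. (S5) and $\hat B=B_2+\tilde O(t)$ force $\mathrm{Re}\langle e|S_1\rangle=\tilde O(tN^{-1/2})$. However, $\sqrt{N/t}\,S_1$ tends to a Gaussian with covariance $F/4$, which is nonsingular by Eq. (S10). The conditional probability of $\|h\|\le CN^{-1/2}$ therefore tends to zero for every $C$. Thus the guarantee of Eq. (5) fails for large $N$ whenever $\delta_1+\delta_2<p$.

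### B. A bound uniform in the dimension

Replace the $v_\alpha$ by the $3m$ vectors $v=\sqrt m\,e^{2\pi ij/3}|k\rangle$, with $j=0,1,2$. The vectors $(|0\rangle+v)/\sqrt{3m}$ define a single FSM for which $\mathbb E\,v=\Delta$ exactly. This combines the reconstruction of one column of the density matrix [14] with three-phase polarization [15].

Let $N\ge64d^2$, $s=(d^2/N)^{1/3}$, and $L=\lceil sN\rceil$. Measure $L$ copies in the basis and select the outcome $|0\rangle$ of largest frequency $f_0\ge1/d$. Since $\mathbb E\|f-p\|^2\le1/L$, we have $\mathbb P[a^2<1/(2d)]\le4d^2/L$.

Measure $L$ more copies with the new FSM. Let $w$ be $f_0|0\rangle$ plus the sample mean of $v$, and put $\tilde\Psi=w/\|w\|$. Then $\mathbb E\|w-a\Psi\|^2\le d/L$ and $\epsilon\le\|w-a\Psi\|^2/a^2$. Markov's inequality gives

$$
\mathbb P[\epsilon>s]\le\frac{4d^2}L+\frac{2d^2}{sL}\le3s.
$$

Finally, measure the remaining copies with this FSM adapted to $\tilde\Psi$. Project the sample mean onto the ball of radius $\sqrt{s(1-s)}$, and invert $\Delta$, now defined relative to $\tilde\Psi$, on the cap of fidelity at least $1-s$. If $\epsilon\le s$, the projection cannot increase the error. By Eq. (S10), the inverse has Lipschitz constant at most $1/(1-2s)$.

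Thus, for every $d$ and $\Psi$, with probability at least $1-3s$ over the first two stages,

$$
\mathbb E_2\,I(\Psi,\hat\Psi)\le\frac{d-1}{(N-2L)(1-2s)^2}.
$$

This variant uses $7d-6$ outcomes, and the ratio of its bound to the GMB tends to one whenever $N/d^2\to\infty$.
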